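# Tuning Scales, Not Means: The Gaussian Processes a Centered Network Can Match

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior of a Bayesian neural network is often chosen by keeping every parameter Gaussian with mean zero and tuning the standard deviations until the network resembles a given Gaussian process. We ask for which processes this can succeed. For tanh networks of arbitrary depth in the infinite-width limit, we give an exact answer. A kernel $g(\|x-y\|^2)$ that is valid in every dimension can be matched on a box around the origin if and only if $g^2$ is a Stieltjes function. It can be matched up to an additive constant if and only if $g$ is one. This excludes the squared exponential kernel, all Matérn kernels, and their mixtures over log-normal length scales. The rational quadratic kernel $(1+\|x-y\|^2)^{-\alpha}$ can be matched exactly when $\alpha\le 1/2$. At finite width, we show that networks of fixed depth match no nonconstant stationary kernel on large boxes, whatever their widths and sparsity pattern. With unbounded depth, finite networks match the exponential kernel, which their infinite-width limits cannot.

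## 1 Introduction

The predictive uncertainty of a Bayesian neural network depends on its prior, and priors on weights are hard to interpret. One remedy is to specify a Gaussian process (GP) and adjust the weight prior until the two agree.

Linhard and Filippone (2026) use this fit to decide which parameters are stochastic. They give every parameter of a tanh network its own prior standard deviation, or *prior scale*, and minimize a maximum mean discrepancy (MMD) that compares moments with those of a GP. A penalty drives many scales to zero. The prior means start at zero and are reported to stay there, so the scales alone have to produce the target kernel.

However, it has not been determined which kernels they can produce. There are as many scales as parameters, so one might expect the usual stationary kernels to be within reach of a large network. We show that, in the infinite-width limit, the isotropic kernels within reach are exactly

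$$k(x,y)=\left(\int_{[0,\infty)}\frac{\mu(da)}{1+a\|x-y\|^2}\right)^{1/2},\qquad \mu\text{ a finite measure}.$$

The main difficulty is that hidden layers need not be stationary when the output is, and that the depth is unbounded. We handle this by trapping an auxiliary function between two entries of the network kernel. These entries agree for a stationary target, so the target inherits the analytic properties of the auxiliary function.

We contribute **(1)** constraints on infinite-width kernels that hold for all depths and scales, including a linear inequality between two kernel entries (Proposition 4.1, Corollary 4.2); **(2)** a characterization of the isotropic kernels that can be matched, with or without an additive constant (Theorem 4.3); **(3)** an impossibility result at fixed depth that is uniform over all finite widths and masks (Theorem 4.6); **(4)** a finite-width construction that matches kernels excluded in the infinite-width limit (Theorem 4.7).

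## 2 Background

**Notation.** A network with $L$ layers computes $z^{(1)}=W_1x+b_1$ and $z^{(l)}=W_l\tanh(z^{(l-1)})+b_l$, with scalar output $f=z^{(L)}$. It is *centered* if its parameters are independent and $\theta\sim\mathcal N(0,\sigma_\theta^2)$ for each parameter $\theta$. We allow $\sigma_\theta=0$, so every mask of stochastic parameters is included. Its kernel is $\mathbb E[f(x)f(y)]$. Throughout, $\mathcal X\subset\mathbb R^d$ is a compact box with the origin in its interior, as is the case for centered inputs.

**Functional prior.** Let the target be a zero-mean process with continuous kernel $k$. We draw $N\ge2$ measurement locations from a distribution $\mathcal G$ on $\mathcal X$ that has a uniform component. For a centered network with kernel $K$, the degree-two MMD objective of Linhard and Filippone is the expected squared Frobenius distance between the two covariance matrices:

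$$\mathcal L(K,k)=N\int (K-k)^2(x,x)\,\mathcal G(dx)+N(N-1)\iint (K-k)^2(x,y)\,\mathcal G(dx)\,\mathcal G(dy).$$

A family of kernels *matches* $k$ if $\inf_K\mathcal L(K,k)=0$. It matches $k$ *up to a constant* if $\inf_{K,\,C\in\mathbb R}\mathcal L(K,k+C)=0$.

**Wide kernels.** Let $T(K)(x,y)=\mathbb E[\tanh Z(x)\tanh Z(y)]$ for $Z\sim\mathcal{GP}(0,K)$. Write $\sigma_{ji}$ and $\sigma_j$ for the weight and bias scales of unit $j$, suppressing the layer. The *wide kernel* of a centered network is the output of the recursion

$$K_j^{(1)}(x,y)=\sigma_j^2+\sum_i\sigma_{ji}^2x_iy_i,\qquad K_j^{(l)}=\sigma_j^2+\sum_i\sigma_{ji}^2\,T(K_i^{(l-1)}).\tag{1}$$

It is the limit of the kernel when every hidden unit is replaced by many copies (Lemma A.1). With one hidden layer it equals the kernel exactly. Scales that are constant within layers give the usual infinite-width recursion (Neal, 1996; Lee et al., 2018).

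**Stieltjes functions.** A continuous function $g$ on $[0,\infty)$ is *completely monotone* if it is the Laplace transform of a finite measure on $[0,\infty)$. These are the functions for which $g(\|x-y\|^2)$ is a kernel in every dimension (Schoenberg, 1938). We call $g$ *Stieltjes* if

$$g(u)=\int_{[0,\infty)}\frac{\mu(da)}{1+au}\tag{2}$$

for a finite measure $\mu$. In that case $ug(u)$ is nondecreasing.

## 3 Related Works

**Functional priors in Bayesian neural networks.** Flam-Shepherd et al. (2017) and Tran et al. (2022) fit weight priors to GPs numerically. General approximation results use more freedom than the scales provide. Matsubara et al. (2021) use dependent weights, Meronen et al. (2021) use periodic activations, and Daniely et al. (2016) and Simon et al. (2022) choose the activation to suit a dot-product kernel. Sendera et al. (2025) find empirically that fitting only the weight priors is insufficient. We keep the activation fixed and determine what the scales achieve.

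**Obstructions to stationarity.** Closest to our negative results, Hashimoto et al. (2026, Proposition A.4) show that one hidden layer of independent zero-mean units with a saturating activation cannot have a nonconstant covariance that is stationary on the whole line. They allow general parameter laws. For centered Gaussian laws, Theorem 4.6 covers every fixed depth and rules out approximation as well as equality. Theorem 4.3 shows that unbounded depth changes the answer.

**Kernels of deep networks.** Williams (1997) computed the arcsine kernel of erf networks. Liang and Tran-Bach (2022) identify iterated kernel maps with branching processes and obtain the rescaled limit for one fixed map. Zhang et al. (2022) and Li et al. (2022) turn nearly linear layers into differential equations for the kernel, and our construction uses this idea. These works compute the limit of a given design, whereas we characterize the limits of all designs. That finite layers can add expressiveness is a theme of Agrawal et al. (2020) and Pleiss and Cunningham (2021).

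## 4 Methods

We first constrain all wide kernels, then show that the constraints are sharp, and finally turn to finite width. Appendix A contains the proofs.

### 4.1 Constraints on wide kernels

Let $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. Let $\mathcal P$ be the set of holomorphic functions $P$ on $\Omega$ that are real on $(-1,1)$ and satisfy

$$\operatorname{Im}c>0\ \Rightarrow\ \operatorname{Im}P(c)\ge0,\qquad \operatorname{Re}c>0\ \Rightarrow\ \operatorname{Re}P(c)\ge0 .$$

**Proposition 4.1 (Two-sided comparison).** *For every wide kernel $K$, every $e\in\mathbb R^d$ and every $r>0$ there is a $P\in\mathcal P$, bounded on $(-1,1)$, such that*

$$K\big(-\tfrac t2e,\tfrac t2e\big)\ \le\ P\Big(1-\frac{t^2}{2r^2}\Big)\ \le\ K\big(re,(r+t)e\big)\qquad\text{for }0<t<2r .$$

Both pairs of inputs differ by $te$, so the outer terms coincide for a stationary kernel. Eliminating $P$ gives a test that involves only the kernel.

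**Corollary 4.2 (A two-entry certificate).** *Every wide kernel satisfies*

$$K(-v/2,\,v/2)\le 5\,K(3v,\,6v)\qquad\text{for all }v\in\mathbb R^d .$$

### 4.2 The kernels that can be matched

**Theorem 4.3 (Characterization).** *Let $k(x,y)=g(\|x-y\|^2)$ with $g$ completely monotone.*

*(a) Wide kernels match $k$ if and only if $g^2$ is Stieltjes.*

*(b) Wide kernels match $k$ up to a constant if and only if $g$ is Stieltjes.*

*When the condition holds, the approximation can be taken uniform on $\mathcal X\times\mathcal X$.*

The answer does not depend on the dimension or on the size of the box. In case (a), $t\,g(t^2)$ is nondecreasing. A target whose correlations decay faster than the inverse distance therefore cannot be matched even on a small box.

*Remark 4.4 (Other stationary targets).* Let $k(x,y)=\kappa(x-y)$, and suppose that $g_e(u)=\kappa(\sqrt u\,e)$ is completely monotone for each unit vector $e$. Then the necessary conditions in (a) and (b) apply to $g_e$ for almost every $e$. Also, if an isotropic kernel is matched on every box, then $g\ge0$ and $g^2$ is Stieltjes without assuming complete monotonicity.

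*Remark 4.5 (The role of centering).* With free means there is no obstruction. Two deterministic hidden layers can approximate small multiples of the Mercer eigenfunctions of $k$, and independent Gaussian output weights then approximate $k$.

### 4.3 Finite width

The next result applies to the actual kernel of a finite network, including the architecture with two hidden layers used by Linhard and Filippone.

**Theorem 4.6 (Fixed depth).** *For every $L$ there is a constant $\Lambda_L$ such that every centered network with $L$ layers, of any widths, satisfies*

$$\mathbb E\big[(f((1+\delta)x)-f(x))^2\big]\le\Lambda_L\,\delta^{2/5^{L-1}}\,\mathbb E[f(x)^2]\qquad(x\in\mathbb R^d,\ 0<\delta\le1).$$

*Consequently, for every nonconstant continuous stationary kernel $k$, these networks fail to match $k$ on every box that contains a sufficiently large ball around the origin.*

At unbounded depth, finite networks match every kernel in Theorem 4.3(a), by Lemma A.1. They also match kernels outside that class.

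**Theorem 4.7 (Finite networks match strictly more).** *If $\chi$ is completely monotone, then the kernels of finite centered networks match $\chi(\|x-y\|)$. In particular they match $e^{-\|x-y\|}$, which wide kernels do not match even up to a constant.*

The construction uses a first layer that is much narrower than the later ones. Its units cut the box into cells, and the later layers give the cells nearly uncorrelated values. This realizes random hyperplane hashing (Charikar, 2002) inside a centered network, in the spirit of the random partition kernels of Rahimi and Recht (2007).

## 5 Examples

Write $t=\|x-y\|$. Table 1 applies Theorem 4.3 to standard families.

| Target | Matched | Matched up to a constant |
|---|---|---|
| Squared exponential | no | no |
| Matérn, any smoothness | no | no |
| Either one, with log-normal length scales | no | no |
| Rational quadratic $(1+t^2)^{-\alpha}$ | iff $\alpha\le1/2$ | iff $\alpha\le1$ |
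| Generalized Cauchy $(1+t^\beta)^{-\eta/\beta}$, $0<\beta\le2$ | iff $\eta\le1$ | iff $\eta\le2$ |

*Table 1: What wide kernels match.*

The first two rows decay faster than every power of $t$, which no nonzero Stieltjes function does. This decay survives mixing over length scales with finite moments of all orders. Remark 4.4 therefore gives the third row, including the separate log-normal hyperprior on each coordinate used by Linhard and Filippone.

For the last two rows, consider $(1+u^{\beta/2})^{-2s/\beta}$ with $s>0$. Its argument lies in $(-\pi s,0)$ on the upper half-plane, so it is Stieltjes for $s\le1$ by fact (F1) in Appendix A. It decays like $u^{-s}$, so it is not Stieltjes for $s>1$.

Corollary 4.2 makes the failure quantitative. If the box contains $-v/2$ and $6v$, then every wide kernel has uniform error at least $(\kappa(v)-5\kappa(3v))/6$ against a stationary target $\kappa(x-y)$. For the squared exponential kernel $e^{-t^2/2}$ and $\|v\|=1$, this gives

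$$\sup_{\mathcal X\times\mathcal X}|K-k|\ \ge\ \frac{e^{-1/2}-5e^{-9/2}}{6}\ >\ 0.09 .$$

The error thus exceeds 9% of the prior variance at every depth and for every choice of scales.

## 6 Conclusion

In the infinite-width limit, tuning the prior scales of a tanh network yields exactly the isotropic kernels whose squares are Stieltjes functions of the squared distance. The most common GP targets lie outside this class, so part of the fitting error cannot be removed by a better optimizer or by more layers. It can be removed by choosing a target with slowly decaying correlations or by moving the prior means away from zero.

### 6.1 Limitations and Future Work

**Finite width with unbounded depth.** Theorem 4.7 shows that this class is strictly larger than the wide one, but we do not characterize it. We do not know whether it contains the squared exponential kernel.

**Scope.** The necessary conditions in Theorem 4.3 use that the box contains the origin. The boxes required by Theorem 4.6 may be very large, and we give no bounds on the size of our constructions. All results concern the fitted prior, before any deterministic parameters are optimized on data.

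### 6.2 AI Use Statement

This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A Theoretical Results and Proofs

### A.1 Preliminaries

We use four classical facts. Throughout, $\zeta$ is a standard Gaussian variable.

- **(F1)** A continuous $g\ge0$ on $[0,\infty)$ is Stieltjes if and only if it extends holomorphically from $(0,\infty)$ to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}g\le0$ on the upper half-plane (Schilling et al., 2012, Corollary 7.4).
- **(F2)** If $g\not\equiv0$ is Stieltjes, then $g(0)/g(u)=1+\int_{[0,\infty)}\frac{u}{1+au}\,\nu(da)$ for a measure $\nu$ with $\int(1+a)^{-1}\nu(da)<\infty$ (ibid., Theorems 6.2 and 7.3).
- **(F3)** Every $P\in\mathcal P$ has the form $P(c)=P(0)+\int_{[-1,1]}\frac{c}{1-sc}\,\omega(ds)$ for a finite measure $\omega$ (Löwner's theorem; Bhatia, 1997, Section V.4).
- **(F4)** The logistic distribution is a Gaussian scale mixture (Andrews and Mallows, 1974). Equivalently, $\tanh z=\mathbb E\operatorname{sign}(z+\sqrt A\,\zeta)$ for a positive random variable $A$ independent of $\zeta$.

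The first lemma is standard, and we include its proof because our scales vary within layers.

**Lemma A.1 (Wide limit).** *Replace every hidden unit by $m$ copies with independent parameters, and divide the variances of their outgoing weights by $m$. As $m\to\infty$, the kernel converges pointwise and boundedly to the wide kernel.*

*Proof.* Fix two inputs. Given the previous layer, the copies of unit $j$ have independent centered Gaussian pre-activations with a common covariance $\hat K_j$. Since tanh is bounded, the empirical second moments of their outputs differ from $T(\hat K_j)$ by $O(m^{-1/2})$ in $L^2$. By induction and the continuity of $T$, each $\hat K_j$ converges in probability to the kernel in (1). The conditional covariance of the output is bounded independently of $m$, so its expectation converges. ∎

**Lemma A.2 (From the objective to pointwise convergence).** *Let $K_n$ and $k$ be continuous kernels with $\mathcal L(K_n,k+C_n)\to0$. Along a subsequence, $K_n-C_n\to k$ at every point of $S\times S$, for some $S\subset\mathcal X$ of full Lebesgue measure.*

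*Proof.* Let $\Delta_n=K_n-C_n-k$, and pass to a subsequence along which the objective is summable. For all $x$ in a full-measure set $S$ of interior points, $\Delta_n(x,x)\to0$ and $\Delta_n(x,\cdot)\to0$ in $L^2(\mathcal X)$. Also $\Delta_n\to0$ in $L^2(\mathcal X^2)$.

On signed measures $\nu$ of total mass zero, $\|\nu\|_n=(\iint K_n\,d\nu\,d\nu)^{1/2}$ is a seminorm that is unaffected by subtracting $C_n$. Let $x,y\in S$, and let $m_x,m_y$ be the uniform distributions on small balls around them. The seminorms of $\delta_x-m_x$, $m_x-m_y$ and $m_y-\delta_y$ converge to their values for $k$. Apply the triangle inequality and shrink the balls. Since $k$ is continuous, $\|\delta_x-\delta_y\|_n$ also converges to its value for $k$. Together with convergence on the diagonal, this gives $\Delta_n(x,y)\to0$. ∎

### A.2 Constraints on wide kernels

We write $(p,q,c)$ for the covariance matrix with variances $p,q$ and covariance $c$, and let $T$ act on such triples. Suppose that $(X,Y)$ is centered Gaussian with this covariance. By (F4) and the arcsine formula for the signs of a Gaussian pair,

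$$\mathbb E[\tanh X\tanh Y]=\frac2\pi\,\mathbb E\,\phi_{AB}(p,q,c),\qquad \phi_{ab}(p,q,c)=\arcsin\frac{c}{\sqrt{(p+a)(q+b)}},\tag{3}$$

where $B$ is an independent copy of $A$. Define

$$(p,q,c)\succeq(v,v,w)\quad\text{if}\quad p\ge v,\quad q\ge v\quad\text{and}\quad p+q-2c\le 2v-2w .$$

The first pair has larger variances and a smaller mean squared difference. This relation implies $c\ge w$, and it is preserved by sums and nonnegative multiples.

**Lemma A.3 (Comparison).** *If $(p,q,c)\succeq(v,v,w)$, then $T(p,q,c)\succeq T(v,v,w)$.*

*Proof.* The conditions on the variances are preserved because $\mathbb E\tanh^2(\sqrt p\,\zeta)$ increases with $p$.

For the last condition, use coordinates $(p,q,\gamma)$ with $\gamma=(p+q)/2-c$. Fix $a,b>0$ and let $\phi=\phi_{ab}+\phi_{ba}$, which is symmetric in $p$ and $q$. Put

$$D(p,q,\gamma)=\phi(p,p,p)+\phi(q,q,q)-2\phi(p,q,c).$$

By (3), $\mathbb E(\tanh X-\tanh Y)^2$ is the average of $D/\pi$ over $(a,b)=(A,B)$. It therefore suffices to show $D(p,q,\gamma)\le D(v,v,v-w)$. Let

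$$H_{ab}(p,q,c)=(2\partial_p+\partial_c)\phi_{ab}=\frac{p+a-c}{(p+a)\sqrt{(p+a)(q+b)-c^2}},$$

and $H=H_{ab}+H_{ba}$. At fixed $q$ and $\gamma$, the symmetry of $\phi$ gives

$$\partial_pD=H(p,p,p)-H(p,q,c).$$

Suppose $p\ge q$, so that $|c|\le p$. Then $H_{ab}(p,q,c)\ge H_{ab}(p,p,c)\ge H_{ab}(p,p,p)$. The first inequality is immediate, and the second holds because

$$\partial_c\log H_{ab}(p,p,c)=\frac{(p+a)(c-p-b)}{(p+a-c)\big((p+a)(p+b)-c^2\big)}<0 .$$

The same holds for $H_{ba}$, so $\partial_pD\le0$ whenever $p\ge q$. By symmetry, $D(q,q,\gamma)$ is nonincreasing in $q$. Finally, $D$ increases with $\gamma$. Assuming $p\ge q$ without loss of generality, we obtain

$$D(p,q,\gamma)\le D(q,q,\gamma)\le D(v,v,\gamma)\le D(v,v,v-w).$$

All four points represent covariance matrices, since $0\le\gamma\le v-w\le2v\le2q$. By convexity, so do the segments between them. ∎

**Proof of Proposition 4.1.** At the inputs $(se,s'e)$, first-layer unit $j$ has the triple

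$$\sigma_j^2\,(1,1,1)+\Big(\sum_i\sigma_{ji}^2e_i^2\Big)(s^2,s'^2,ss').$$

We may replace $(s^2,s'^2,ss')$ by any covariance triple and still run (1). Let $P(c)$ be the output covariance obtained from $(r^2,r^2,r^2c)$, for $|c|\le1$. For $0<t<2r$,

$$\big(r^2,(r+t)^2,r(r+t)\big)\ \succeq\ \big(r^2,r^2,r^2-\tfrac{t^2}2\big)\ \succeq\ \big(\tfrac{t^2}4,\tfrac{t^2}4,-\tfrac{t^2}4\big),$$

because all three mean squared differences equal $t^2$. By Lemma A.3, both relations pass through every layer. This proves the inequalities.

We show by induction that the covariance of every unit, as a function of $c$, lies in $\mathcal P$. The set $\mathcal P$ is a convex cone containing $1$ and $c$, so only the map $T$ needs attention. Consider a unit with covariance $Q\in\mathcal P$. Both its variances equal a number $v$ that does not depend on $c$, and $|Q|\le v$ on $(-1,1)$. By (3), $T$ sends $Q$ to

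$$\tfrac2\pi\,\mathbb E\arcsin(\lambda Q),\qquad\lambda=\big((v+A)(v+B)\big)^{-1/2}.$$

If $Q$ is constant, this is a nonnegative constant. Otherwise $v>0$ and $\lambda<1/v$. By the open mapping theorem, $Q$ sends nonreal points to nonreal points, so $\lambda Q(\Omega)\subset\Omega$. On $\Omega$, arcsin is holomorphic and preserves the signs of the real and imaginary parts. Thus $\arcsin(\lambda Q)\in\mathcal P$. These functions are locally bounded uniformly in $\lambda$, so their expectation lies in $\mathcal P$. ∎

**Proof of Corollary 4.2.** Take $e=v$ and $r=3$. The choices $t=1$ and $t=3$ give

$$K(-v/2,v/2)\le P(17/18),\qquad P(1/2)\le K(3v,6v).$$

The function $R(u)=P((1+u)^{-1/2})$ is holomorphic off $(-\infty,0]$ and nonnegative on $(0,\infty)$. It has a finite limit at $0$, since $P$ is bounded and nondecreasing on $(-1,1)$. On the upper half-plane, $\operatorname{Re}R\ge0$ and $\operatorname{Im}R\le0$. Hence $R^2$ is Stieltjes by (F1), and $\sqrt u\,R(u)$ is nondecreasing. Comparing $u=35/289$ with $u=3$ gives

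$$P(17/18)\le\sqrt{867/35}\;P(1/2)\le5\,P(1/2).\qquad∎$$

### A.3 The kernels that can be matched

**Proof of necessity in Theorem 4.3 and Remark 4.4.** Let $K_n$ be wide kernels with $\mathcal L(K_n,k+C_n)\to0$, where $C_n=0$ in case (a). Take $S$ from Lemma A.2. For almost every unit vector $e$, the set $S$ has full measure in the segment $\mathbb Re\cap\mathcal X$. Fix such an $e$ and write $g=g_e$. Choose $r>0$ such that $re\in S$ and the ball of radius $3r$ around the origin lies in $\mathcal X$.

*Step 1: passing to the limit.* Let $P_n$ be given by Proposition 4.1. For almost every $t\in(0,2r)$, all four inputs in that proposition lie in $S$. For these $t$,

$$P_n\big(1-t^2/(2r^2)\big)-C_n\to g(t^2).$$

Let $c_1<c_2$ be two points of convergence, and let $\omega_n$ be the measure of $P_n$ in (F3). Then

$$P_n(c_2)-P_n(c_1)=\int\frac{(c_2-c_1)\,\omega_n(ds)}{(1-sc_1)(1-sc_2)}\ \ge\ \frac{c_2-c_1}{4}\,\omega_n([-1,1]).$$

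So the masses of $\omega_n$ are bounded, and therefore so are the numbers $P_n(0)-C_n$. By weak compactness, a subsequence of $P_n-C_n$ converges on $\Omega$ to a function $P$ of the form in (F3). In case (a), $P\in\mathcal P$. By continuity,

$$g(u)=P\big(1-u/(2r^2)\big)\qquad\text{for }0<u<4r^2.\tag{4}$$

*Step 2: continuation.* The right side of (4) is holomorphic off $(-\infty,0]\cup[4r^2,\infty)$ and has nonpositive imaginary part on the upper half-plane. As a Laplace transform, $g$ is holomorphic on $\operatorname{Re}u>0$. The two domains have a connected intersection containing $(0,4r^2)$, so the two functions agree there. Together they extend $g$ to $\mathbb C\setminus(-\infty,0]$, and $g$ is Stieltjes by (F1). This proves necessity in (b).

*Step 3: the square.* In case (a), equation (4) gives $\operatorname{Re}g(u)\ge0$ when $\operatorname{Re}u<2r^2$. Representation (2) gives the same when $\operatorname{Re}u>0$. Hence $\operatorname{Im}(g^2)=2\operatorname{Re}g\,\operatorname{Im}g\le0$ on the upper half-plane, and $g^2$ is Stieltjes by (F1).

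Finally, if an isotropic kernel is matched on every box, then $r$ can be arbitrarily large. Equation (4) alone then extends $g$ to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Re}g\ge0$, so complete monotonicity is not needed. ∎

**Proof of sufficiency in Theorem 4.3.** Let $\mathcal W$ be the uniform closure of the wide kernels in $C(\mathcal X^2)$. The bound $|\tanh z-z+z^3/3|=O(|z|^5)$, valid on all of $\mathbb R$, gives

$$h^{-1}T(hK)(x,y)=K(x,y)\big[1-hK(x,x)-hK(y,y)\big]+O(h^2),\tag{5}$$

uniformly over bounded sets of kernels. A network can thus be made deeper with an arbitrarily small change in its wide kernel. Networks of equal depth can be placed side by side and their outputs added. So $\mathcal W$ is a closed convex cone. It contains $1$ and $\langle x,y\rangle$, and it is invariant under the continuous map $T$.

We use the convergence of Euler's method in the following form. Let $\mathcal C\subset C(\mathcal X^2)$ be closed, and let $V$ be Lipschitz on bounded sets. Suppose that maps $\Phi_h:\mathcal C\to\mathcal C$ satisfy $\Phi_h(K)=K+hV(K)+o(h)$ uniformly on bounded sets. Then a solution of $\dot K=V(K)$ that starts in $\mathcal C$ stays in $\mathcal C$. Indeed, Grönwall's inequality shows that $K_\tau$ is the limit of the $m$-fold iterate of $\Phi_{\tau/m}$ at $K_0$.

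*Step 1: normalization.* By (5), $\mathcal W$ is invariant under $\dot K(x,y)=-K(x,y)[K(x,x)+K(y,y)]$. The solution is

$$K_\tau(x,y)=\frac{K_0(x,y)}{\sqrt{(1+2\tau K_0(x,x))(1+2\tau K_0(y,y))}} .$$

Start from $K_0=1+\varepsilon\langle x,y\rangle$, multiply by $2\tau$, and let $\tau\to\infty$. This shows that $\mathcal W$ contains

$$\frac{1+\varepsilon\langle x,y\rangle}{\sqrt{(1+\varepsilon\|x\|^2)(1+\varepsilon\|y\|^2)}}=1-\frac\varepsilon2\|x-y\|^2+O(\varepsilon^2).$$

Let $\mathcal R$ be the closed convex set of kernels in $\mathcal W$ with unit diagonal. Let $\mathcal V$ be the closure of $\{M(1-\rho):M\ge0,\ \rho\in\mathcal R\}$. Then $\mathcal V$ is a closed convex cone of nonnegative functions, and it contains $\|x-y\|^2$.

*Step 2: amplification.* For $\rho\in\mathcal R$, Mehler's formula gives $T(q\rho)=\sum_{j\text{ odd}}a_j^2\rho^j$, where $a_j$ are the normalized Hermite coefficients of $\tanh(\sqrt q\,\cdot)$. The Taylor bound gives, as $q\to0$,

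$$a_1^2=q+O(q^2),\qquad a_3^2=\tfrac23q^3+O(q^4),\qquad\sum_{j\ge5}a_j^2=O(q^5).$$

Dividing $T(q\rho)$ by its constant diagonal yields an element $\rho+h(\rho^3-\rho)+O(h^{3/2})$ of $\mathcal R$, where $h=2q^2/3$. So $\mathcal R$ is invariant under $\dot\rho=\rho^3-\rho$, whose solution is

$$\rho_\tau=\frac{\rho}{\sqrt{\rho^2+e^{2\tau}(1-\rho^2)}} .$$

Let $\psi=\lim_nM_n(1-\rho_n)\in\mathcal V$. Replacing $\rho_n$ by a convex combination with $1$, we may assume $M_n\to\infty$, and then $\rho_n\to1$. Applying the flow to $\rho_n$ with $e^{2\tau}=M_n/2$ gives

$$\psi\in\mathcal V\quad\Longrightarrow\quad(1+\psi)^{-1/2}\in\mathcal R.\tag{6}$$

*Step 3: saturation.* By (6), the map

$$\psi\mapsto\frac3{2h}\Big(1-\big(1+\tfrac43h\psi\big)^{-1/2}\Big)=\psi-h\psi^2+O(h^2)$$

preserves $\mathcal V$. Hence so does the flow $\psi\mapsto\psi/(1+a\psi)$ of $\dot\psi=-\psi^2$. With $u=\|x-y\|^2$, this gives $u/(1+au)\in\mathcal V$ for all $a\ge0$. On the box these functions are $O((1+a)^{-1})$. Since $\mathcal V$ is a closed convex cone,

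$$\int\frac{u}{1+au}\,\nu(da)\in\mathcal V\qquad\text{whenever }\int\frac{\nu(da)}{1+a}<\infty.\tag{7}$$

*Step 4: conclusion.* The case $g\equiv0$ is trivial. If $g^2$ is Stieltjes, then $\psi=g(0)^2/g(u)^2-1$ lies in $\mathcal V$ by (F2) and (7). By (6), $k=g(0)(1+\psi)^{-1/2}\in\mathcal W$, which proves (a).

If $g$ is Stieltjes, then $g(0)-g(u)$ has the form (7) with $\nu(da)=a\,\mu(da)$. Writing it as $\lim_nM_n(1-\rho_n)$ gives $M_n\rho_n-(M_n-g(0))\to k$ uniformly, which proves (b). ∎

### A.4 Finite width

**Proof of Theorem 4.6.** Let $Y,Y'$ be the values of a unit at $x$ and $(1+\delta)x$. For $\Lambda\ge1$, call the unit *$(\Lambda,\alpha)$-regular* if $Y=Y'=0$ almost surely, or if $\mathbb EY^2>0$ and

$$\mathbb E(Y-Y')^2\le\Lambda\delta^\alpha\,\mathbb EY^2,\qquad\mathbb E\big[(Y^2/\mathbb EY^2)^{-1/4}\big]\le\Lambda .$$

The input coordinates are $(1,2)$-regular. We track this property through the network.

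*Linear maps.* Let $z=b+\sum_iw_iY_i$, where the $Y_i$ are $(\Lambda,\alpha)$-regular and $w_i,b$ have scales $\sigma_i,\sigma_b$. Then

$$\mathbb E(z-z')^2=\sum_i\sigma_i^2\,\mathbb E(Y_i-Y_i')^2\le\Lambda\delta^\alpha\,\mathbb Ez^2 .$$

Given the $Y_i$, the variable $z$ is Gaussian with variance $Q=\sigma_b^2+\sum_i\sigma_i^2Y_i^2$. If $\mathbb EQ>0$, then $Q/\mathbb EQ$ is a convex combination of $1$ and the variables $Y_i^2/\mathbb EY_i^2$ of the nonzero units. By convexity, $\mathbb E[(Q/\mathbb EQ)^{-1/4}]\le\Lambda$. Since $\mathbb E|\zeta|^{-1/2}<2$, the unit $z$ is $(2\Lambda,\alpha)$-regular, whatever the number of its inputs.

*Activations.* Let $z$ be nonzero and $(\Lambda,\alpha)$-regular. Put $s=(\mathbb Ez^2)^{1/2}$, $Z=z/s$, $Z'=z'/s$ and $\varphi(t)=\tanh(st)/\tanh s$. The function $\varphi$ is odd, increasing, concave on $[0,\infty)$, and has $\varphi(1)=1$. Thus $\min(1,|t|)\le|\varphi(t)|\le\max(1,|t|)$, which gives

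$$\mathbb E|\varphi(Z)|^{-1/2}\le1+\Lambda,\qquad(1+\Lambda)^{-4}\le\mathbb E\varphi(Z)^2\le2 ,$$

where the lower bound uses Jensen's inequality. Concavity also gives $|\varphi(t)-\varphi(t')|\le2|t-t'|\,\varphi(t)/t$ for $t\ne0$. For equal signs this is a bound on the slope of a chord. For opposite signs it follows from $\varphi(|t|)+\varphi(|t'|)\le2\varphi(|t|+|t'|)$.

Let $0<\eta\le1$. The difference $|\varphi(Z)-\varphi(Z')|$ is at most $2|Z-Z'|/\eta$ when $|Z|\ge\eta$, and at most $2+|Z-Z'|$ otherwise. By Markov's inequality, $\mathbb P(|Z|<\eta)\le\Lambda\eta^{1/2}$. With $\eta=\delta^{2\alpha/5}$ we obtain

$$\mathbb E(\varphi(Z)-\varphi(Z'))^2\le6\Lambda\delta^\alpha\eta^{-2}+8\Lambda\eta^{1/2}=14\Lambda\,\delta^{\alpha/5}.$$

So $\tanh z$ is $(14\Lambda(1+\Lambda)^4,\alpha/5)$-regular. There are $L-1$ layers of activations, which proves the inequality.

*Stationary targets.* Let $k(x,y)=\kappa(x-y)$ and choose $v$ with $\kappa(v)<\kappa(0)$. Choose $\delta$ so small that

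$$2(\kappa(0)-\kappa(v))>\Lambda_L\,\delta^{2/5^{L-1}}\kappa(0).$$

Suppose that $k$ is matched on a box with $(1+\delta)v/\delta$ in its interior. By Lemma A.2, for almost every $x$ near $v/\delta$ the inequality passes to the limit and gives $2(\kappa(0)-\kappa(\delta x))\le\Lambda_L\delta^{2/5^{L-1}}\kappa(0)$. Letting $x\to v/\delta$ gives a contradiction. ∎

**Proof of Theorem 4.7.** The set of kernels matched by finite centered networks is closed under bounded pointwise limits, because $\mathcal L^{1/2}$ is an $L^2$ distance. Take a first layer with $n$ units

$$h_i(x)=\tanh\big(s\,(b_i+\varepsilon\langle w_i,x\rangle)\big),$$

where $b_i$ and $w_i$ are independent standard Gaussians. Feed it into an independent centered network on $\mathbb R^n$ with kernel $K'$. The result is a centered network with kernel $\mathbb E\,K'(h(x),h(y))$. By Lemma A.1, this expression is also matched when $K'$ is a uniform limit of wide kernels on $[-1,1]^n$. These limits form a convex cone, so Theorem 4.3(a) allows the choice

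$$K'(h,h')=\sum_{j=0}^np_j\Big(1+M\sum_{i\le j}(h_i-h_i')^2\Big)^{-1/2},\qquad p_j\ge0 .$$

Let $s\to\infty$ and then $M\to\infty$. The expectation of the factor multiplying $p_j$ tends to the probability that each of the first $j$ units has the same sign at $x$ and $y$. This probability is $(1-\vartheta_\varepsilon/\pi)^j$, where $\vartheta_\varepsilon$ is the angle between $(1,\varepsilon x)$ and $(1,\varepsilon y)$.

As $\varepsilon\to0$ we have $\vartheta_\varepsilon/\varepsilon\to\|x-y\|$. For $\lambda\ge0$ and $j=\lfloor\pi\lambda/\varepsilon\rfloor$, with $n$ at least this large,

$$(1-\vartheta_\varepsilon/\pi)^j\to e^{-\lambda\|x-y\|}.$$

All finite nonnegative combinations of these exponentials are therefore matched, and $\chi(\|x-y\|)$ is a bounded pointwise limit of such combinations.

Finally, $g(u)=e^{-\sqrt u}$ is completely monotone, but it is not Stieltjes because $ug(u)\to0$ as $u\to\infty$. By Theorem 4.3(b), wide kernels do not match $e^{-\|x-y\|}$ even up to a constant. ∎
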